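# Sample size thresholds for sign recovery by $\ell_1$-penalized classifiers, with sharp bounds on the efficiency of the linear SVM relative to logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Gaussian predictors, $\ell_1$-penalized SVM and logistic regression classifiers share the same irrepresentability condition. We ask how many more observations one of them can need than the other to select the correct model. Our first result gives the sample size, with its exact constant, at which the regularization path starts to contain a sign-correct estimate. It covers Lipschitz convex margin losses, correlated predictors, and a number of relevant predictors that grows more slowly than any power of the dimension. Our second result determines the range of the ratio of the two thresholds over all smooth, monotone, symmetric link functions. The SVM needs at most $4$ times, and at least $0.8127\ldots$ times, as many observations as logistic regression. Neither constant can be improved. The same constants bound the ratio of the asymptotic variances of the unpenalized classifiers.

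## 1 Introduction

Given independent copies $(Y_i,X_i)$, $i=1,\dots,n$, of a label $Y\in\{-1,1\}$ and predictors $X\in\mathbb R^p$, a sparse linear classifier is commonly fitted as

$$
(\hat a(\lambda),\hat b(\lambda))\in\arg\min_{a,b}\ \frac1n\sum_{i=1}^n L\big(Y_i(a+b^TX_i)\big)+\lambda\|b\|_1. \tag{1}
$$

The hinge loss $L(v)=(1-v)_+$ gives the linear SVM, and $L(v)=\log(1+e^{-v})$ gives logistic regression. We consider the model

$$
X\sim N(0,\Sigma),\qquad \mathbb P(Y=1\mid X)=g(\nu^TX),\qquad \nu^T\Sigma\nu=1, \tag{2}
$$

where $\nu$ has $q$ non-zero entries and the probability profile $g$ is unknown. An estimate is *sign-correct* if $\operatorname{sign}(\hat b)=\operatorname{sign}(\nu)$.

Rocha, Wang and Yu (2009) studied sign recovery for fixed $p$ through a generalized irrepresentability (GI) index. They showed that, for Gaussian predictors, the SVM and logistic regression have the same index, namely that of the Lasso (Zhao and Yu, 2006). Yet the two classifiers performed differently in their simulations. This raises a question that the index cannot answer: *when both classifiers recover the signs, how different can the required sample sizes be?*

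Sufficient sample sizes for smooth losses were later given by Ravikumar, Wainwright and Lafferty (2010), Bach (2010) and Lee, Sun and Taylor (2015). For least squares in Gaussian single-index models, Neykov, Liu and Cai (2016) obtained the order $q\log p$ up to constants. Comparing two losses requires the constants themselves. Wainwright (2009) found the exact threshold for the Lasso in the linear model with independent Gaussian predictors, and we know of no counterpart for either classifier.

On the estimation side, Lee and Wang (2015) followed Efron (1975) in computing the relative efficiencies of classifiers under normal class distributions. Taheri, Pedarsani and Thrampoulidis (2020) compared unpenalized losses for a given profile with $p$ proportional to $n$. Chang, Park and Yan (2026) report from simulations that neither the SVM nor logistic regression dominates the other. We are not aware of a bound on their relative efficiency that is uniform over profiles.

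Our first result (Theorem 1) gives the threshold for sign recovery as a product $N\tau_L$. The factor $N$ does not involve the loss or the profile. The factor $\tau_L$ is computed from a scalar equation. The converse holds simultaneously for all $\lambda>0$.

Our second result (Theorem 3) is a distribution-free efficiency bound in the tradition of Hodges and Lehmann (1956). Define

$$
x_*=\frac{\pi}{\sqrt{12}},\qquad e_*=\frac{2\log(2\cosh x_*)-1}{x_*}=1.2304\ldots \tag{3}
$$

The logistic threshold divided by the SVM threshold always lies in $[1/4,e_*]$, and both endpoints can be approached. Choosing the SVM can therefore save at most $18.8\%$ of the sample, and can multiply the required sample by four.

Section 2 presents the threshold for general losses, and Section 3 compares the two classifiers. Section 4 discusses the scope of the results. Proofs are in Appendix A, and the numerical values they use are in Appendix B.

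## 2 Sample size thresholds for $\ell_1$-penalized M-estimators

We consider a sequence of designs (2) with $p\to\infty$. The quantities $n$, $q$, $\Sigma$ and $\nu$ may depend on $p$, while $L$ and $g$ are fixed. Throughout, $Z$ is a standard normal variable and $\phi$ is its density.

### 2.1 Loss functions and designs

**Loss Assumptions (LA)**

- **L1.** $L:\mathbb R\to[0,\infty)$ is convex, non-increasing and Lipschitz.
- **L2.** $L$ is differentiable at $0$, with $L'(0)<0$.

Both losses of interest satisfy LA. We write $\psi=-L'$, which is bounded, non-increasing and vanishes at $+\infty$.

Let $\mathcal A$ be the support of $\nu$, and set

$$
s=\operatorname{sign}(\nu_{\mathcal A}),\qquad S^2=s^T\Sigma_{\mathcal{AA}}^{-1}s,\qquad \rho_p=\|\nu\|_1/S\in(0,1].
$$

For $j\notin\mathcal A$, put

$$
\gamma_j=\Sigma_{j\mathcal A}\Sigma_{\mathcal{AA}}^{-1}s,\qquad \eta_j=1-|\gamma_j|,\qquad \sigma_j^2=\operatorname{var}(X_j\mid X_{\mathcal A}).
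$$

The GI index is $\min_j\eta_j$. Finally, let $\nu(h)=\nu_{\mathcal A}-h\,\Sigma_{\mathcal{AA}}^{-1}s/S$. The noiseless Lasso follows this line for as long as its signs are correct.

**Design Assumptions (DA)**

- **D1.** $g:\mathbb R\to(0,1)$ is non-decreasing and non-constant, has a bounded continuous derivative, and satisfies $g(-z)=1-g(z)$.
- **D2.** The eigenvalues of $\Sigma$ are bounded away from $0$ and $\infty$, the GI index is bounded below by a positive constant, and $\log q=o(\log p)$.
- **D3.** Either $\rho_p\to\rho\in(0,1)$, or $\rho_p=\rho=1$ for all $p$. There is $h_*\in(0,\rho]$ such that

$$
\begin{aligned}
&\liminf_p\ \sqrt q\,\min_{j\in\mathcal A}s_j\nu_j(h)>0&&\text{for }0<h<h_*,\\
&\liminf_p\ \sum_{j\in\mathcal A}\big(s_j\nu_j(h)\big)_-^2>0&&\text{for }h>h_*.
\end{aligned}
$$

D3 identifies the point $h_*$ at which the line $\nu(h)$ loses the correct signs. It is automatic when $q$, $\Sigma_{\mathcal{AA}}$ and $\nu_{\mathcal A}$ are fixed. For $\Sigma=I$, the displayed conditions hold if $\sqrt q\min_{\mathcal A}|\nu_j|\to h_*$ and every neighborhood of $h_*$ contains a non-vanishing fraction of the values $\sqrt q|\nu_j|$, $j\in\mathcal A$.

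### 2.2 The threshold for sign recovery

The *design factor* $N$ is the solution of

$$
\sum_{j\notin\mathcal A}\exp\Big(-\frac{N\eta_j^2}{2\sigma_j^2S^2}\Big)=1. \tag{4}
$$

Under D2 it has order $q\log p$. For $\Sigma=I$ it equals $2q\log(p-q)$.

To define the *loss factor*, let $m=2g-1$. For $0\le h\le\rho$ with $h<1$, set

$$
\chi_h=\frac{1-h\rho}{\sqrt{1-2h\rho+h^2}},\qquad r_h=\frac{h(\rho-h)}{1-h\rho}\in[0,1),\qquad m_h(z)=\mathbb E\,m\Big(\chi_hz+\sqrt{1-\chi_h^2}\,Z\Big).
$$

In the limit, $m_h$ is the regression of $Y$ on the standardized version of $\nu(h)^TX_{\mathcal A}$. Like $m$, it is odd and non-decreasing. The corresponding margin $V$ has density $(1+m_h)\phi$.

We call $c>0$ a *root at $h$* if

$$
\mathbb E[V\psi(cV)]=r_hD,\qquad\text{where } D=\mathbb E[m_h'(Z)\psi(cZ)]>0. \tag{5}
$$

A root always exists. Indeed, the left side minus the right side is continuous in $c$, tends to $(1-r_h)\psi(0)\mathbb EV>0$ as $c\downarrow0$, and is negative for large $c$.

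For a root $c$ at $h>0$, define

$$
\tau_L(h,c)=\frac{\chi_h^2}{h^2}\cdot\frac{\mathbb E\,\psi(cV)^2}{D^2}. \tag{6}
$$

Let $\tau_L^+$ be the infimum of (6) over all roots with $h<h_*$. Let $\tau_L^-$ be the infimum over all roots with $h\le h_*$ and $h<1$.

**Theorem 1.** *Assume LA and DA, and fix $\varepsilon\in(0,1)$.*

*a) If $n\ge(1+\varepsilon)N\tau_L^+$, there is a deterministic sequence $\lambda>0$ for which, with probability tending to one, (1) has a minimizer and every minimizer is sign-correct.*

*b) If $n\le(1-\varepsilon)N\tau_L^-$, the probability that (1) has a sign-correct minimizer for some $\lambda>0$ tends to zero.*

*c) We have $\tau_L^+=\tau_L^-$ if $\rho=1$ or if the root at $h_*$ is unique. For any given $L$, $g$ and $\rho$, equality holds for all but countably many $h_*$.*

We write $\tau_L$ for the common value. In the most familiar benchmark, it does not depend on the loss.

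**Corollary 2.** *Assume LA, D1 and $\log q=o(\log p)$. If $\Sigma=I$ and the non-zero entries of $\nu$ have equal magnitudes, the threshold is*

$$
\frac{2q\log(p-q)}{(\mathbb E[Zm(Z)])^2}.
$$

With unequal coefficients the loss does matter. The next section determines by how much.

## 3 Comparison of SVM and logistic regression classifiers

Both classifiers are indexed by the same $h$, and the factor $\chi_h^2/h^2$ in (6) is common to them. We therefore fix $h$ and abbreviate $m_h$ and $r_h$ to $m$ and $r$. Let $\mu=\mathbb E[Zm(Z)]=\mathbb E\,m'(Z)$.

### 3.1 Logistic regression

Here $\psi(v)=(1-\tanh(v/2))/2$ and $D=\mu/2$. With $k=c/2$, equation (5) becomes

$$
J(k):=\mathbb E[Z\tanh(kZ)]=(1-r)\mu. \tag{7}
$$

Since $J$ is strictly increasing, the root is unique, so $\tau^+_{\rm log}=\tau^-_{\rm log}$. The second factor in (6) is $B/\mu^2$, where

$$
B=\mathbb E\big(1-\tanh(kV)\big)^2.
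$$

### 3.2 The linear SVM

Let $t=1/c$ be the position of the elbow of the hinge loss. Equation (5) becomes

$$
\mathbb E[V;V<t]=rD,\qquad D=\mu-\int_t^\infty m'\phi. \tag{8}
$$

The second factor in (6) is $F/D^2$, where $F=\mathbb P(V<t)$ is the proportion of support vectors.

The root is unique when $g$ is concave on $(0,\infty)$, as it is for the logistic and probit profiles. In that case $m'$ is non-increasing on $(0,\infty)$, because Gaussian smoothing preserves symmetric unimodality. The function $\mathbb E[V;V<t]-rD$ is negative at $t=0$. Its derivative $\phi(t)[t(1+m(t))-rm'(t)]$ changes sign at most once, from negative to positive, so it has only one zero.

### 3.3 Sharp bounds on the relative efficiency

**Theorem 3.** *Under DA,*

$$
\frac{\tau_{\rm log}}{e_*}\ \le\ \tau^-_{\rm SVM}\ \le\ \tau^+_{\rm SVM}\ \le\ 4\,\tau_{\rm log}.
$$

*Neither constant can be improved, even for $\Sigma=I$ and $q=2$.*

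The theorem rests on an inequality that holds at every point of the path.

**Lemma 4.** *Let $(1+m)/2$ satisfy D1, let $r\in[0,1)$, and let $k,t>0$ solve (7) and (8). Put $\theta=D/\mu$, with $D$ as in (8). Then*

$$
\frac14\ \le\ \theta^2\,\frac BF\ \le\ e_*. \tag{9}
$$

*Both bounds are best possible, already for $r=0$.*

The constant $1/4$ has a simple source. Between the two elbows, both labels contribute to the SVM score, while beyond an elbow only one does. The slope of the profile beyond the elbows therefore receives half weight in $D$, and this factor is squared.

The case $h=0$ gives a statement in the classical setting.

**Corollary 5.** *Fix $p\ge2$ and a positive definite $\Sigma$, and assume D1. For the unpenalized SVM and logistic regression estimates,*

$$
\sqrt n\Big(\hat b\big/\sqrt{\hat b^T\Sigma\hat b}-\nu\Big)\xrightarrow{d}N\big(0,\ v_L(\Sigma^{-1}-\nu\nu^T)\big),
$$

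*with $1/4\le v_{\rm log}/v_{\rm SVM}\le e_*$. Both bounds are best possible.*

## 4 Discussion

For Gaussian predictors, the loss does not affect the GI index, but it does affect the sample size needed for sign recovery. Theorem 1 measures this effect, and Theorem 3 bounds it without knowledge of the profile. In the worst case, logistic regression is the safer choice.

Some restriction on the profile is necessary. Under severe class imbalance, the population SVM slope vanishes even though the predictors are informative (Chang, Park and Yan, 2026).

Monotonicity matters for the other bound. For $r=0$, the ratio in Corollary 5 equals

$$
\Big(\frac{1+m(t)}{1+\bar m}\Big)^2\frac BF,\qquad \bar m=\frac1{\phi(t)}\int_t^\infty zm(z)\phi(z)\,dz.
$$

If the profile falls back towards $1/2$ beyond the elbow, the first factor can exceed one. The non-monotone "blip" profile of Rocha, Wang and Yu is not covered by our bounds.

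Theorem 1 concerns the existence of a good $\lambda$ and does not provide a rule for choosing it. It also leaves open the case where $q$ is a power of $p$, in which fluctuations of the active coefficients should enter the constant.

## A Proofs

### A.1 Proofs for Section 2

Define

$$
U=\Sigma_{\mathcal{AA}}^{-1/2}X_{\mathcal A},\qquad \bar\nu=\Sigma_{\mathcal{AA}}^{1/2}\nu_{\mathcal A},\qquad d=\Sigma_{\mathcal{AA}}^{-1/2}s/S,\qquad u_h=\frac{\bar\nu-hd}{\|\bar\nu-hd\|}.
$$

The vectors $\bar\nu$ and $d$ have unit length and inner product $\rho_p$. Let $R(a,w)=\mathbb E\,L(Y(a+w^TU))$, and let $R_n$ be its empirical version.

Put $w=\Sigma_{\mathcal{AA}}^{1/2}b_{\mathcal A}$ and $\ell=\lambda S$. On sign-correct vectors, the objective (1) equals

$$
R_n(a,w)+\ell\,d^Tw. \tag{A1}
$$

A point minimizes (A1) over $\mathbb R^{1+q}$ if and only if there are $\psi_i\in-\partial L(Y_i(a+w^TU_i))$ with

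$$
\sum_iY_i\psi_i=0,\qquad \frac1n\sum_iY_i\psi_iU_i=\ell d. \tag{A2}
$$

We write $z=(Y_i\psi_i)_{i\le n}$ and $\hat\tau=\|z\|^2/(n\ell^2)$.

For $j\notin\mathcal A$, replacing $X_j$ by $-X_j$ if necessary, assume $\gamma_j\ge0$. Let $\sigma_j\zeta_j\in\mathbb R^n$ contain the residuals of the population regression of $X_j$ on $X_{\mathcal A}$. Each $\zeta_j$ is standard Gaussian, and the family $(\zeta_j)$ is independent of the $(Y_i,U_i)$.

A sign-correct point minimizes (1) if and only if some choice of the $\psi_i$ satisfies both (A2) and

$$
\Big|\gamma_j+\frac{\sigma_j\zeta_j^Tz}{n\lambda}\Big|\le1\qquad\text{for all }j\notin\mathcal A. \tag{A3}
$$

This decomposition is the primal-dual witness method of Wainwright (2009).

The first lemma is a penalized form of the proportionality result of Li and Duan (1989).

**Lemma 6.**

*a) $R$ is even in $a$ and tends to infinity with $\|(a,w)\|$, uniformly in $q$. It is strongly convex near each point with $w\ne0$. The radius and modulus depend only on $L$, $g$ and bounds for $|a|$, $\|w\|$ and $1/\|w\|$.*

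*b) For a unit vector $u$ and $c>0$, we have $-\nabla_wR(0,cu)=A\bar\nu-Hu$, where $A,H>0$ are continuous functions of $(c,u^T\bar\nu)$.*

*c) Suppose $\bar\nu^Td=\rho$. If $c$ is a root at $h$, then $(0,cu_h)$ minimizes $R+\ell d^Tw$ for $\ell=hD/\chi_h$. Conversely, for $\ell\ge0$, a minimizer with $w\ne0$ equals $(0,cu_h)$ with $h=\ell/A$. If this $h$ is at most $\rho$, then $h<1$, $c$ is a root at $h$, and $\ell=hD/\chi_h$.*

*Proof.* a) Evenness follows from the symmetry $(Y,U)\mapsto(-Y,-U)$. Any two values of $w$ span, together with $\bar\nu$, a space of dimension at most three, so we may take $q\le3$. Growth at infinity follows from $L(v)\ge\psi(0)v_-$ and $0<g<1$.

The measure $L''$ charges a compact interval $I$ not containing $0$, and $L(v)-\int_I(v_0-v)_+L''(dv_0)$ is convex. The risk of the loss $(v_0-v)_+$ has Hessian

$$
\sum_{y=\pm1}f_{a,w}(yv_0)\ \mathbb E\Big[g(y\bar\nu^TU)\tbinom1U\tbinom1U^T\ \Big|\ a+w^TU=yv_0\Big],
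$$

where $f_{a,w}$ is the density of $a+w^TU$. This is the two-elbow formula of Koo et al. (2008) and Rocha, Wang and Yu (2009). The matrix is continuous in $(a,w,v_0)$. It is positive definite because no non-zero affine function vanishes on two distinct parallel hyperplanes. Compactness gives the claim.

b) Put $Z=u^TU$, $\chi=u^T\bar\nu$ and $m_u(z)=\mathbb E[Y\mid Z=z]$. The negative gradient is $\mathbb E[Y\psi(cYZ)U]$. By Gaussian integration by parts conditionally on $Z$, its component orthogonal to $u$ is $A(\bar\nu-\chi u)$, where

$$
A=\tfrac12\,\mathbb E\big[m'(\bar\nu^TU)\{\psi(cZ)+\psi(-cZ)\}\big]>0.
$$

The density $f=(1+m_u)\phi$ of $V=YZ$ satisfies $vf(v)=m_u'(v)\phi(v)-f'(v)$. Hence the component along $u$ is

$$
\mathbb E[V\psi(cV)]=D-H,\qquad D=\mathbb E[m_u'(Z)\psi(cZ)]=\chi A,\qquad H=\int f(v/c)\,L''(dv)>0. \tag{A4}
$$

Adding the two components proves b).

c) By a), a minimizer with $w\neq0$ is unique and has $a=0$. By b), stationarity means $Hu=A(\bar\nu-hd)$ with $h=\ell/A$. Equivalently, $u=u_h$ and $H=A\|\bar\nu-hd\|$. The case $h=\rho=1$ is excluded because $H>0$. For all other $h\le\rho$ we have $\chi=\chi_h>0$ and $\|\bar\nu-hd\|/\chi_h=1-r_h$. Thus (A4) turns the condition on $H$ into (5). ∎

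In particular, $\tau_L(h,c)=\mathbb E\psi(cV)^2/\ell^2$. This is at least $1$ by the Cauchy–Schwarz inequality, since $\ell=\mathbb E[Y\psi(cV)\,d^TU]$.

When $\rho=1$, D3 forces $h_*=1$, and we have $m_h=m$, $r_h=h$ and $\ell=\mathbb E[V\psi(cV)]$. Let $\mu_0=\mathbb E[Zm(Z)]$. Since $\psi$ is non-increasing, $\ell\le\mu_0\,\mathbb E\psi(cV)$, so $\tau_L(h,c)\ge\mu_0^{-2}$. By (A4), every small $c$ is a root at some $h\in(0,1)$. Letting $c\downarrow0$ gives

$$
\tau_L^+=\tau_L^-=\mu_0^{-2}\qquad\text{if }\rho=1. \tag{A5}
$$

Corollary 2 therefore follows from Theorem 1.

We will use four standard facts, valid when $q/n\to0$.

- **F1.** On a fixed ball of radius $\delta$, the supremum of the increments of $R_n-R$ from the center has expectation at most $C\delta\sqrt{q/n}$. This follows from symmetrization and the contraction inequality (Ledoux and Talagrand, 1991).
- **F2.** With probability tending to one, the matrix with rows $(1,U_i^T)$ has operator norm at most $2\sqrt n$.
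- **F3.** $n^{-1}\sum_iY_i\to0$ and $\|n^{-1}\sum_iY_iU_i-\mu_0\bar\nu\|\to0$ in probability.
- **F4.** The empirical law of $(Y_i,\bar\nu^TU_i,d^TU_i)$ converges weakly, in probability, to the limit of its population law.

Suppose $\|(a,w)-(0,cu_h)\|\to0$ with $c>0$. By F2 and F4, the empirical law of the margins converges to the law of $cV$, which has no atoms. Since $\psi$ is bounded and monotone, every choice of subgradients satisfies

$$
\|z\|^2/n\to\mathbb E\,\psi(cV)^2. \tag{A6}
$$

**Proof of Theorem 1 a).** Choose $h<h_*$ and a root $c$ with $\tau_L(h,c)<(1+\varepsilon)\tau_L^+$. Put $\ell=hD/\chi_h$ and $\lambda=\ell/S$. Note that $q/n=O(1/\log p)$.

*Step 1: consistency.* By Lemma 6 and $\rho_p\to\rho$, the gradient of $R+\ell d^Tw$ at $(0,cu_h)$ tends to zero. Local strong convexity gives a unique population minimizer within $o(1)$ of this point. By rotational symmetry, its slope lies in the span of $\bar\nu$ and $d$.

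On the sphere of radius $\delta$ around this minimizer, the population objective exceeds its minimum by at least a constant times $\delta^2$. By F1, the empirical error there is $O_p(\delta\sqrt{q/n})$. By convexity, with probability tending to one (A1) has minimizers $(\hat a,\hat w)$, and they are all within $O_p(\sqrt{q/n})$ of the population minimizer.

*Step 2: uniqueness of $\hat w$.* Fix the data. For Lebesgue-almost every $v$, the convex function $\inf_aR_n(a,w)+v^Tw$ has at most one minimizer, because a convex conjugate is differentiable almost everywhere on its domain. By Fubini's theorem, some fixed $v\ne0$ has this property almost surely.

An invertible linear change of $U$ preserves the null sets of the law of the data, and such changes move $v$ to any other non-zero vector. So the property also holds almost surely for $v=\ell d$.

*Step 3: active signs.* Split $\hat w=\hat w_\parallel+\hat w_\perp$ along the span of $\bar\nu,d$ and its orthogonal complement. By Step 1 and D3, $\hat w_\parallel=\hat\alpha(\bar\nu-\hat hd)$, where $\hat\alpha$ has a positive limit and $\hat h\to h$. (Take $\hat h=h$ if $\rho=1$.) Apply D3 at two points on either side of $h$. With probability tending to one, $s_j(\Sigma_{\mathcal{AA}}^{-1/2}\hat w_\parallel)_j$ exceeds a positive constant times $q^{-1/2}$ for all $j\in\mathcal A$.

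By Step 2, the law of $\hat w_\perp$ is rotationally invariant in a space of dimension at least $q-2$. A union bound on the sphere gives

$$
\|\Sigma_{\mathcal{AA}}^{-1/2}\hat w_\perp\|_\infty=O_p\Big(\sqrt{\tfrac qn}\sqrt{\tfrac{\log 2q}{q}}\Big)=o_p(q^{-1/2}),
$$

because $\log q=o(\log p)$. The active signs are therefore correct.

*Step 4: inactive predictors.* Take the $z$ of least norm satisfying (A2). By (A6), $\hat\tau\to\tau_L(h,c)$. Hence, for some $\delta>0$, we have $n/\hat\tau\ge(1+\delta)N$ with probability tending to one.

Given the $(Y_i,U_i)$, the random term in (A3) is centered normal with variance $\sigma_j^2S^2\hat\tau/n$. By (4), the conditional probability that some inequality in (A3) fails to hold strictly is at most

$$
2\sum_{j\notin\mathcal A}\exp\Big(-\frac{(1+\delta)N\eta_j^2}{2\sigma_j^2S^2}\Big)\le2\max_{j\notin\mathcal A}\exp\Big(-\frac{\delta N\eta_j^2}{2\sigma_j^2S^2}\Big)\to0.
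$$

We have thus constructed a sign-correct minimizer of (1). Strictness in (A3) forces every minimizer to vanish off $\mathcal A$. Since $\|b_{\mathcal A}\|_1\ge s^Tb_{\mathcal A}$, every minimizer then also minimizes (A1), and so has slope $\hat w$. ∎

The converse must control the dual vectors for all $\lambda$ at once. We use a version of Gluskin's (1989) observation that the convex hull of many Gaussian vectors contains a large ball.

**Lemma 7.** *Let $n=O(q\log p)$ and $\delta\in(0,1)$, and put $x_j=\eta_j\sqrt{(1-\delta)N}/(\sigma_jS)$. With probability tending to one, every unit vector $v\in\mathbb R^n$ satisfies $\zeta_j^Tv>x_j$ for some $j\notin\mathcal A$.*

*Proof.* The $x_j^2$ are uniformly of order $\log p$. By (4), $\sum_je^{-x_j^2/2}\ge p^{2\beta}$ for some $\beta>0$. Hence $\sum_j\mathbb P(Z>x_j+1)\ge p^\beta$ for large $p$.

We use the following case of Theorem 1 of Chen, Dafnis and Paouris (2015). If a centered Gaussian vector $G$ has unit variances and covariance matrix at most $KI$, then for non-negative $f_j$,

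$$
\mathbb E\prod_jf_j(G_j)\le\prod_j\big(\mathbb Ef_j(G_j)^K\big)^{1/K}.
$$

By D2, this applies to $G_j=\zeta_j^Tv$ with a bounded $K$. So for fixed $v$,

$$
\mathbb P(\zeta_j^Tv\le x_j+1\text{ for all }j)\le\exp(-p^\beta/K).
$$

With probability tending to one, $\max_j\|\zeta_j\|\le\sqrt n+2\sqrt{\log p}$. Take a net of the unit sphere whose mesh is the reciprocal of this bound. It has $\exp(p^{o(1)})$ points, since $n=p^{o(1)}$. A union bound over the net finishes the proof. ∎

**Proof of Theorem 1 b).** Fix $\delta<\varepsilon$. On the event of Lemma 7, (A3) implies that every sign-correct minimizer, for any $\lambda>0$, has

$$
\hat\tau\le\frac{n}{(1-\delta)N}\le\frac{1-\varepsilon}{1-\delta}\,\tau_L^-. \tag{A7}
$$

By (A2) and the Cauchy–Schwarz inequality, $\hat\tau\ge n/\sum_i(d^TU_i)^2$. Thus (A7) requires a $\chi^2_n$ variable to be at least $(1-\delta)N$. This has vanishing probability if $n\le N/2$. We may therefore assume $n>N/2$, so that $q/n\to0$.

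Suppose the assertion is false. Pass to a subsequence along which the probability in question stays bounded away from zero. On a common probability space, pass to a further subsequence along which F2–F4, the event of Lemma 7, and uniform convergence of $R_n-R$ on bounded balls hold almost surely. Some realization then has infinitely many sign-correct minimizers satisfying (A7).

These minimizers have $d^Tw\ge0$, so $R_n(a,w)\le L(0)$. By Lemma 6 a) and convexity, they are bounded. So is $\ell$, by (A2) and F2.

Identify the span of $\bar\nu,d,w$ isometrically with a fixed space of dimension at most three, and pass to a convergent subsequence. The limit $(a,w)$ minimizes the limiting objective $R+\ell d^Tw$. There are two cases.

*The limit has $w\neq0$.* By Lemma 6 c), it equals $(0,cu_h)$. Since the approximating points are sign-correct, the second condition in D3 gives $h\le h_*$. By (A6), $\hat\tau\to\infty$ if $h=0$, and $\hat\tau\to\tau_L(h,c)\ge\tau_L^-$ otherwise. Both contradict (A7).

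*The limit has $w=0$.* We claim that $n^{-1}\sum_i(\psi_i-\psi(0))^2\to0$. If $a=0$, this follows from L2 and F2. If $a\ne0$, the bounded numbers $Y_i(\psi(0)-\psi_i)$ have the same weak sign for all but $o(n)$ indices. Their sum is $o(n)$ by (A2) and F3, which proves the claim.

Now (A2), F2 and F3 give $\|\ell d-\psi(0)\mu_0\bar\nu\|\to0$. Hence $\rho=1$ and $\hat\tau\to\mu_0^{-2}$. By (A5), this again contradicts (A7). ∎

**Proof of Theorem 1 c).** The case $\rho=1$ is (A5). If the root at $h_*$ is unique, the difference of the two sides of (5) changes sign there. It is therefore a limit of roots at points $h\uparrow h_*$, and (6) is continuous.

Finally, regard $\tau_L^\pm$ as functions of $h_*$. For $h'>h$ they satisfy $\tau_L^+(h')\le\tau_L^-(h)\le\tau_L^+(h)$. So for $h<\rho$ they can differ only at a jump of the monotone function $\tau_L^+$. ∎

### A.2 Proofs for Section 3

We repeatedly use the following observation.

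**(S)** Suppose $f\le0$ on $(0,y_0)$ and $f\ge0$ on $(y_0,\infty)$. If $\int_0^\infty f(y)e^{-\xi y^2}dy$ is non-positive (or negative) at $\xi=\xi_0$, then the same holds for all $\xi\ge\xi_0$.

This is true because $f(y)e^{-\xi(y^2-y_0^2)}$ is non-increasing in $\xi$ for every $y$.

**Proof of Lemma 4.** Write

$$
T(z)=\tanh(kz),\qquad x=kt,\qquad \xi=\frac1{2k^2},\qquad m_t=m(t),\qquad \phi_t=\phi(t),
$$

and

$$
\bar m=\frac1{\phi_t}\int_t^\infty zm\phi,\qquad M_0=2\int_0^tzm\phi,\qquad M_1=\int_t^\infty z(1-m)\phi=(1-\bar m)\phi_t.
$$

Monotonicity gives $0\le m_t\le\bar m\le1$. By symmetry,

$$
B=2\int_0^\infty(1-2mT+T^2)\phi,\qquad F=2\int_0^t\phi+\int_t^\infty(1-m)\phi. \tag{A8}
$$

*Step 1: consequences of the score equations.* Direct calculation and integration by parts give

$$
\mu=M_0+2\bar m\phi_t,\qquad D=\mu-(\bar m-m_t)\phi_t,\qquad \mathbb E[V;V<t]=M_0-M_1=D-(1+m_t)\phi_t.
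$$

Since $r\ge0$, equation (8) gives $M_0\ge M_1$, that is, $\mu\ge(1+\bar m)\phi_t$. It also gives $(1-r)D=(1+m_t)\phi_t$. Combining these with (7),

$$
\frac{1+m_t}{1+\bar m}\le\theta\le1,\qquad J(k)=\frac{(1+m_t)\phi_t}{\theta}\le2\phi_t-M_1. \tag{A9}
$$

In particular $J(k)\le2\phi_t$, which says that

$$
\int_0^\infty y\,(1_{y>x}-\tanh y)\,e^{-\xi y^2}dy\ge0.
$$

At $\xi=0$ this integral equals $(x_*^2-x^2)/2$, because $\int_0^\infty y(1-\tanh y)\,dy=\pi^2/24$. By (S), we conclude that $x\le x_*$.

*Step 2: the lower bound.* Since $1-2mT+T^2\ge1-m^2$, (A8) gives $B\ge(1-m_t^2)F$.

For a second estimate, write $1-2mT+T^2=(1-T)^2+2(1-m)T$. On $(t,\infty)$ this is at least $1-m$. On $(0,t)$ it is at least $(1-T)^2$, and both $(1-T)^2$ and $\phi$ decrease. Chebyshev's integral inequality and $x\le x_*$ give

$$
\frac{\int_0^t(1-T)^2\phi}{\int_0^t\phi}\ \ge\ \frac1{x_*}\int_0^{x_*}(1-\tanh y)^2dy=\frac{2\log(1+\tanh x_*)-\tanh x_*}{x_*}>0.4.
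$$

Hence $B\ge0.4F$. By (A9),

$$
\theta^2\frac BF\ge\frac{(1+m_t)^2}{4}\max\{1-m_t^2,\ 0.4\}\ge\frac14.
$$

For the last inequality, use the first entry of the maximum when $m_t\le0.6$ and the second otherwise.

*Step 3: a multiplier inequality for the upper bound.* By concavity, $T(z)\ge(z/t)\tanh x$ on $(0,t)$. Together with $M_0\ge M_1$, this gives

$$
4\int_0^tmT\phi\ \ge\ \frac{2\tanh x}{x}\,kM_1.
$$

Let $\kappa>0$ and $\omega=(\kappa-2\tanh(x)/x)_+$. By (A9), the right side is at least $\kappa kM_1-\omega k(2\phi_t-J(k))$. Substituting in (A8),

$$
B-e_*F\le2\int_0^\infty W(kz)\phi(z)\,dz+\int_t^\infty(1-m(z))\,\Gamma(kz)\phi(z)\,dz, \tag{A10}
$$

where

$$
\begin{aligned}
W(y)&=(1-\tanh y)^2-(e_*-2\tanh y)1_{y<x}+\omega y\,(1_{y>x}-\tanh y),\\
\Gamma(y)&=4\tanh y-e_*-\kappa y.
\end{aligned}
$$

*Step 4: the upper bound when $x\ge0.545$.* Take $\kappa=(4\tanh x_*-e_*)/x_*=1.8173\ldots$

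We first show that the first term in (A10) is non-positive. On $(0,x)$,

$$
W(y)=1-e_*+\tanh y\,(\tanh y-\omega y).
$$

This is increasing, because $\omega<0.24<\operatorname{sech}^2x_*$. On $(x,\infty)$, $W$ is positive. By (S), it is enough to prove that

$$
\int_0^\infty W=\Psi(x)+\frac\omega2(x_*^2-x^2)\le0,\qquad\text{where }\Psi(x)=2\log(2\cosh x)-1-e_*x.
$$

The function $\Psi$ is convex, $\Psi(x_*)=0$, and $\Psi(0.545)<0$ by the first row of Table 1. This settles the case $\omega=0$.

For $\omega>0$ we need $G(x)\ge0$, where

$$
G(x)=\frac{-\Psi(x)}{x_*-x}-\frac\kappa2(x_*+x)+\tanh x+x_*\frac{\tanh x}{x}.
$$

The first term is the mean of the concave function $2\tanh y-e_*$ over $[x,x_*]$, so it is concave in $x$. On $[0.545,x_*]$ we have $\tanh''\le-0.69$, while

$$
\Big(\frac{\tanh x}x\Big)''=\int_0^1u^2\tanh'''(ux)\,du\le\frac29.
$$

Thus $G$ is concave on this interval. The choice of $\kappa$ gives $G(x_*)=0$. Also $G(0.545)>0$, since $\Psi(0.545)<0$ and $2\tanh(0.545)/0.545>\kappa$. So $G\ge0$, as required.

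To bound the second term in (A10), we first check that $k\ge0.4$. Otherwise $t>1.36$, and

$$
2\phi_t=\frac{2t\phi(t)}x\,k<0.8k,\qquad\text{whereas}\qquad J(k)=k\,\mathbb E\operatorname{sech}^2(kZ)\ge k(1-k^2)>0.84k.
$$

This contradicts (A9).

By Appendix B, $\Gamma$ is positive only within $(x_*,1)$, with $\int\Gamma_+\le0.00022$ and $\int_1^{1.1}\Gamma\le-0.0011$. Let

$$
z_1=1.1/k\le2.75,\qquad \Delta=\int_0^\infty\Gamma_+(kz)\phi(z)\,dz.
$$

Since $\phi(x_*/k)/\phi(z_1)\le3.4$, the integral of $\Gamma(kz)\phi(z)$ over $(1/k,z_1)$ is at most $-\Delta$. By monotonicity of $m$, the second term in (A10) is therefore at most $(m(z_1)-m_t)\Delta$. Moreover,

$$
(m(z_1)-m_t)\phi(z_1)\le\int_t^\infty z(m-m_t)\phi=(1-\theta)\mu\le1-\theta,
$$

and

$$
\Delta\le0.00022\,\frac{t\phi_t}x\le0.00022F.
$$

As $\phi(z_1)>0.009$, the second term is at most $(1-\theta)F$. We conclude that

$$
\theta^2B/F\le\theta^2(e_*+1-\theta)\le\theta e_*+1-\theta\le e_*.
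$$

*Step 5: the upper bound when $x<0.545$.* Take $\kappa=1.822$. By Appendix B, $\omega=0$ and $\Gamma\le0$. Since $\theta\le1$, (A10) reduces the claim to $I(\xi)\le K(\xi,x)$, where

$$
I(\xi)=\int_0^\infty(1-\tanh y)^2e^{-\xi y^2}dy,\qquad K(\xi,x)=\int_0^x(e_*-2\tanh y)e^{-\xi y^2}dy. \tag{A11}
$$

For this we need a lower bound on $x$. Put $C=2(e^{t^2/2}-1)$. Step 1 and monotonicity give $1-\bar m\le M_0/\phi_t\le Cm_t$, and

$$
\frac{J(k)}{\phi_t}=(1+m_t)\,\frac{M_0/\phi_t+2\bar m}{M_0/\phi_t+\bar m+m_t}.
$$

The right side is at least $1+m_t$. It is non-increasing in $M_0$ and non-decreasing in $\bar m$. Replacing first $M_0/\phi_t$ by $Cm_t$ and then $\bar m$ by $1-Cm_t$ shows that it is also at least $2-Cm_t$. The larger of these two bounds is at least $(2+C)/(1+C)$. Hence

$$
J(k)\ge\frac{2\phi(0)}{2e^{t^2/2}-1}.
$$

In the other direction, $\operatorname{sech}^2y$ and $e^{-\pi y^2/4}$ both integrate to one on $(0,\infty)$. They cross only once, since $y^{-2}\log\cosh y$ decreases, and the first is smaller near zero. Thus $\tanh y\le\int_0^ye^{-\pi u^2/4}du$ for $y\ge0$, which gives

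$$
J(k)\le\frac{2\phi(0)}{\sqrt{1+4\xi/\pi}}.
$$

Since $t^2/2=\xi x^2$, the last two displays yield

$$
x\ge x_0(\xi):=\Big[\frac1\xi\log\frac{1+\sqrt{1+4\xi/\pi}}2\Big]^{1/2}. \tag{A12}
$$

Lemma 8 in Appendix B now completes the proof of (9).

*Step 6: sharpness.* Let $r=0$, so that (8) reads $M_0=M_1$. Fix $t>0$ and $\alpha\in(0,1)$. Choose profiles satisfying D1 with $m(t)=\alpha$ and $M_0=M_1\to0$. This is possible because the parts of $m$ on the two sides of $t$ can be adjusted separately.

Then $m\to0$ on $(0,t)$ and $m\to1$ on $(t,\infty)$. Hence $\theta\to(1+\alpha)/2$, and $k$ tends to the solution of $J(k)=2\phi_t$. The limit of $\theta^2B/F$ is

$$
\frac{(1+\alpha)^2}4\cdot\frac{\int_0^\infty(1-T)^2\phi+2\int_0^tT\phi}{\int_0^t\phi}.
$$

As $t\to\infty$, we have $k\to0$ and the second factor tends to $1$. Letting $\alpha\downarrow0$ gives $1/4$.

As $t\to0$, we have $\xi\to0$, and the equation $J(k)=2\phi_t$ forces $x\to x_*$. The second factor tends to $(2\log2-1+2\log\cosh x_*)/x_*=e_*$. Letting $\alpha\uparrow1$ gives $e_*$. ∎

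**Proof of Theorem 3.** At each $h$, both losses have a root and $(1+m_h)/2$ satisfies D1. For any pair of roots, the logistic value of (6) divided by the SVM value is $\theta^2B/F$. Apply Lemma 4 and take infima.

For sharpness, fix a profile whose ratio at $r=0$ is close to one of the endpoints in (9). Take $\Sigma=I$ and $\nu\propto(1,\delta,0,\dots,0)$. As $\delta\downarrow0$, we have $h_*\to0$. Uniformly over $h\le h_*$, it follows that $r_h\to0$ and that $m_h\to m$ on compact sets.

The functions $J(k)$ and $\mathbb E[V;V<t]$ are strictly increasing for $k,t>0$. So all roots of (7) and (8) converge to the unique roots at $h=0$. The pointwise ratios, and hence the ratios of their infima, converge to the ratio at $r=0$. ∎

**Proof of Corollary 5.** Whiten all $p$ predictors. By Lemma 6, the risk minimizer is $(0,c\bar\nu)$, where $c$ is the root at $h=0$. The risk has a positive definite Hessian there, and the score is square integrable. The convex M-estimator is therefore asymptotically normal with the usual sandwich covariance (see Koo et al., 2008, for the hinge loss).

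On the orthogonal complement of $\bar\nu$, the Hessian is $(H/c)I$ and the score covariance is $\mathbb E\psi(cV)^2I$. Neither has cross terms with the other coordinates. By (A4), $H=D$ at $r=0$. The delta method gives the stated limit with $v_L=\mathbb E\psi(cV)^2/D^2$, and Lemma 4 applies. ∎

## B Calculations for the upper bound

The constants in Step 4 are, to six decimals,

$$
x_*=0.906900,\qquad \tanh x_*=0.719641,\qquad e_*=1.230415,\qquad \kappa=1.817344.
$$

For this $\kappa$, the concave function $\Gamma$ satisfies

$$
\Gamma(x_*)=0,\qquad \Gamma'(x_*)>0.11,\qquad \Gamma(1)<-0.001,\qquad \Gamma(1.05)<-0.011.
$$

Its maximum, attained where $\operatorname{sech}^2y=\kappa/4$, is below $0.0023$. Hence $\int\Gamma_+\le0.0023(1-x_*)<0.00022$. By concavity, $\int_1^{1.1}\Gamma\le0.1\,\Gamma(1.05)<-0.0011$.

For Step 5, $2\tanh(x)/x\ge1.8229$ when $x\le0.545$, and $\max_{y\ge0}(4\tanh y-1.822y)<1.229<e_*$.

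**Lemma 8.** *If $x_0(\xi)\le x\le0.545$, then $I(\xi)\le K(\xi,x)$.*

*Proof.* The logarithm in (A12) is concave in $\xi$ and vanishes at $0$, so $x_0$ is decreasing. Also, $K(\xi,x)$ is increasing in $x$ on $[0,0.545]$. The unweighted integrand of $I-K$ equals $1-e_*+\tanh^2y$ for $y<x$ and is positive for $y>x$, so (S) applies to it.

To cover an interval $\xi_-\le\xi\le\xi_+$, it therefore suffices to find $\tilde x\le x_0(\xi_+)$ with $I(\xi_-)\le K(\xi_-,\tilde x)$. Table 1 does this for $\xi\le12.5$.

| $[\xi_-,\xi_+]$ | $\tilde x$ | $I(\xi_-)$ | $K(\xi_-,\tilde x)$ |
|---|---|---|---|
| $[0,\ 0.15]$ | 0.545 | 0.3863 | 0.3871 |
| $[0.15,\ 0.4]$ | 0.520 | 0.3753 | 0.3773 |
| $[0.4,\ 0.9]$ | 0.480 | 0.3595 | 0.3606 |
| $[0.9,\ 1.8]$ | 0.435 | 0.3347 | 0.3374 |
| $[1.8,\ 3.5]$ | 0.380 | 0.3028 | 0.3056 |
| $[3.5,\ 7]$ | 0.320 | 0.2642 | 0.2666 |
| $[7,\ 12.5]$ | 0.270 | 0.2194 | 0.2269 |

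*Table 1: Numerical values of the integrals (A11), with $I$ rounded up and $K$ rounded down.*

For $\xi\ge12.5$ we have $k\le0.2$, and (A12) gives $x/k\ge1.37$. It suffices to take $x=1.37k$. Then

$$
\begin{aligned}
\frac{2\phi(0)}k\,(I-K)&=1-e_*\mathbb P(|Z|<1.37)+\mathbb E\tanh^2(kZ)-4\int_{1.37}^\infty\tanh(kz)\phi(z)\,dz\\
&\le-0.02+k^2-0.4k<0.
\end{aligned}
$$

This covers the remaining range. ∎
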